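# A Short Proof of Selection Consistency for Spike-and-Slab Regression with Auto-Regressive Errors: A Corrected Theorem and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Manna and Ghosh (2025) asserts that a spike-and-slab posterior recovers the active covariates of a regression with autoregressive errors. That theorem is false as printed, so it cannot be proved at its stated strength. Consistency can fail with three covariates or with an orthogonal design, and the stated rate fails even when consistency holds. We give a short, self-contained proof of a corrected theorem. It has the same consistency conclusion, allows $\log p=o(n)$, and gives a rate whose exponent is optimal. Apart from a normalization of the true signal, it adds three hypotheses, and we show that none can be dropped. The proof rests on two matrix identities, one concentration event and one Gaussian integral.

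## 1 Introduction

Regression with lagged covariates and autocorrelated errors produces many candidate predictors, of which few are usually relevant. Manna and Ghosh [5] study variable selection in the model
$$
y_t=x_t^T\beta+\epsilon_t,\qquad \epsilon_t=\sum_{l\ge1}\phi_l\epsilon_{t-l}+u_t,\qquad t=1,\dots,n, \tag{1}
$$
where $x_t\in\mathbb R^p$ collects the covariates and their lags.

For independent errors, Narisetty and He [7] proved strong selection consistency with a shrinking Gaussian spike and a diffusing Gaussian slab. Chen and Walker [1] introduced the *solo* prior, which places the mixture on one coefficient at a time and gives inclusion probabilities in closed form. Manna and Ghosh carry this prior over to (1). They establish six lemmas and then refer to the arguments of [1] for their main result, Theorem 3.2. We know of no other proof offered for it.

We correct that theorem and prove the corrected version directly. The simplification comes from one observation. The solo prior shrinks so strongly that a fixed fraction of the signal stays in the residual sum of squares, so the posterior overestimates the noise variance. On a single event, every inclusion probability is therefore bounded by a multiple of $e^{tU^2}$, where $U$ is Gaussian with variance at most one and $t<1/2$. This bound is integrable, and we only have to integrate it and add. We need no singular value decomposition, no convergence of posterior means and no bound on a maximum of $p$ statistics.

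Several ingredients are borrowed. The formula for the posterior odds is from [1, 5], and we rederive it. Summing expected posterior probabilities and applying Markov's inequality is the strategy of Rossell [8]. Our first counterexample is a ridge version of the unfaithfulness known for marginal regression; see Genovese, Jin and Wasserman [2]. Our third uses the underestimation of variance by conjugate ridge priors studied by Moran, Ročková and George [6].

Section 2 gives the model and the printed statement. Section 3 proves the corrected theorem, Section 4 gives the counterexamples, and Section 5 discusses scope. The two lemmas are proved in the Appendix.

## 2 Bayesian Model for Variable Selection

As in the proof in [5], the design is deterministic, $\epsilon_t=0$ for $t\le0$, and we condition on the true $\phi$. Let $A$ be the lower triangular matrix with unit diagonal and $-\phi_l$ on its $l$th subdiagonal. Put $z=Ay$ and $W=AX$, with columns $w_1,\dots,w_p$, where $p\ge2$. Then
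$$
z=\mu+u,\qquad \mu=W\beta^*,\qquad u\sim N(0,\sigma_*^2I),
$$
with $\sigma_*>0$ fixed. Write
$$
S=\{j:\beta_j^*\ne0\},\qquad T_j=1\{j\in S\},\qquad \Sigma=(\rho_{jk})=W^TW/n.
$$

To assess covariate $j$, the solo prior combines a Gaussian mixture [3] for $\beta_j$ with a ridge prior for the other coefficients:
$$
\beta_j\mid Z_j=i,\sigma^2\sim N(0,\sigma^2\tau_i^2)\quad(i=0,1),\qquad
\beta_{-j}\mid\sigma^2\sim N(0,\sigma^2\tau^2I).
$$
Here $\Pr(Z_j=1)=q$ and $\sigma^2\sim IG(a,b)$. The constants $a,b>0$ are fixed, while $p,q,\tau,\tau_0,\tau_1$ may depend on $n$. Dividing $z$ and $\beta^*$ by $\sigma_*$, and $b$ by $\sigma_*^2$, changes no inclusion probability. We therefore take $\sigma_*=1$.

Let $\pi_j=\Pr(Z_j=1\mid Y)$. The construction specifies only these marginals. Both our positive and our negative statements about $\Pr(Z=T\mid Y)$ hold for every joint law with these marginals. We write $\mathbb P$ and $\mathbb E$ for the sampling distribution, and for $0<\varepsilon<1$ we define
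$$
F_\varepsilon=\{\Pr(Z_j=T_j\mid Y)\le\varepsilon\text{ for some }j\}.
$$

The four conditions of [5] are as follows.

- **(MG1)** The inverse of the autoregressive filter has square summable coefficients.
- **(MG2)** $\log p=o(n)$.
- **(MG3)** $\tau^2=O(1/n)$, $n\tau_0\to0$, $n\tau_1^2\to\infty$, $\log(\tau_1/\tau_0)=o(n)$, $q\sim1/p$, and
$$
\max_{j\notin S,\ k\in S}\left|\frac{\rho_{jk}}{1+\sum_{l\ne j,k}\rho_{kl}}\right|=O(\sqrt n\,\tau^2). \tag{2}
$$
- **(MG4)** $\|W\|^2=O(n)$ in operator norm.

Under these conditions, Theorem 3.2 of [5] asserts that
$$
\Pr(Z=T\mid Y)\xrightarrow{P}1\qquad\text{and}\qquad\mathbb P(F_\varepsilon)=O(\tau_0/\tau_1).
$$
Section 4 refutes both assertions.

## 3 Posterior Consistency

Throughout, $n$ is sufficiently large. The positive constants $c,C$ may change between occurrences but do not depend on $n$ or $j$. Put $g=n\tau_1^2$ and $\nu=n+2a$. We first fix the scale of the design and the signal.

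**Condition 1.** $\|w_j\|^2\asymp n$ uniformly in $j$, $\|\beta^*\|=O(1)$, and $\|\mu\|^2\asymp n$.

This holds for a fixed nonzero sparse $\beta^*$ when the columns are standardized and the active Gram matrix has eigenvalues bounded away from zero. Lemma 1 of [5] makes design assumptions of this kind. The next condition follows from (MG2)–(MG4), since $g=n\tau_0^2(\tau_1/\tau_0)^2$.

**Condition 2.** $n\tau_0^2=O(1)$, $g\to\infty$, $\log(pg)=o(n)$, $q/(1-q)\asymp1/p$, and $\tau\|W\|=O(1)$.

Define
$$
M=(I+\tau^2WW^T)^{-1},\qquad M_j=(I+\tau^2W_{-j}W_{-j}^T)^{-1},\qquad s_j=w_j^TM_jw_j.
$$
Conditions 1 and 2 give
$$
cI\preceq M\preceq M_j\preceq I,\qquad s_j\asymp n. \tag{3}
$$
The data enter $\pi_j$ through two statistics,
$$
U_j=\frac{w_j^TM_jz}{\sqrt{s_j}},\qquad R_j=2b+z^TM_jz.
$$
The first is Gaussian. By (3) and the Cauchy–Schwarz inequality, its variance $v_j$ and mean $m_j$ satisfy
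$$
v_j=\frac{w_j^TM_j^2w_j}{s_j}\le1,\qquad m_j^2\le\mu^TM_j\mu\le Cn. \tag{4}
$$
Our first lemma bounds the posterior odds $\Omega_j=\pi_j/(1-\pi_j)$ for every value of the data.

**Lemma 1.** *Under Conditions 1 and 2, $R_j>U_j^2$ and*
$$
\frac{c}{p\sqrt g}\exp\left\{\frac{\delta_j\nu U_j^2}{2R_j}\right\}
\le\Omega_j\le
\frac{C}{p\sqrt g}\exp\left\{\frac{\nu U_j^2}{2(R_j-U_j^2)}\right\}.
$$
*The numbers $\delta_j\in[c,1]$ are deterministic. They tend to $1$ uniformly if $n\tau_0^2\to0$.*

The second lemma locates the means $m_j$. With $\Sigma_S=W_S^TW_S/n$, define
$$
\gamma_S=\Sigma_S(I+n\tau^2\Sigma_S)^{-1}\beta_S^*,\qquad \gamma_j=0\quad(j\notin S).
$$
Thus $\gamma_k$ measures how much of the signal is visible at the active covariate $k$. The correlation between inactive and active covariates is measured by
$$
\Delta=n\max_{j\notin S}\rho_j^2+n^2\tau^2\sum_{j\notin S}\rho_j^2,\qquad\text{where }\rho_j^2=\sum_{k\in S}\rho_{jk}^2.
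$$
An empty maximum is zero.

**Lemma 2.** *Under Conditions 1 and 2, for every $j$,*
$$
cn\gamma_j^2-C\Delta\le m_j^2\le C(n\gamma_j^2+\Delta).
$$

The last condition contains the three hypotheses missing from [5].

**Condition 3.**

- (a) $p\tau^2\to0$.
- (b) $\Delta=o(\log g)$.
- (c) $\log(pg)=o\big(n\min_{k\in S}\gamma_k^2\big)$.

Part (a) prevents the ridge prior from absorbing a fixed fraction of the noise. Part (b) replaces (2). Part (c) prevents the active coefficients from cancelling one another.

Theorem 3.1 treats individual covariates, and Theorem 3.2 follows by summation.

**Theorem 3.1.** *Under Conditions 1, 2 and 3(a), for every $j$,*
$$
\mathbb E\,\pi_j\le\frac{Ce^{Cm_j^2}}{p\sqrt g},\qquad
\mathbb E(1-\pi_j)\le Cp\sqrt g\,e^{-cm_j^2}.
$$

*Proof.* We use a standard concentration bound. For deterministic $0\preceq H\preceq I$ and fixed $t>0$,
$$
\mathbb P\big(|z^THz-\mathbb Ez^THz|>tn\big)\le4e^{-c_tn},\qquad c_t>0. \tag{5}
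$$
Indeed, the deviation equals $2\mu^THu+(u^THu-\operatorname{tr}H)$. The first term is a centered Gaussian with variance $O(n)$. By [4, Lemma 1], the second exceeds $2\sqrt{nx}+2x$ in absolute value with probability at most $2e^{-x}$, for every $x>0$. Taking $x$ to be a small multiple of $n$ gives (5).

By Condition 3(a),
$$
\operatorname{tr}(I-M)\le\tau^2\operatorname{tr}(WW^T)\le Cnp\tau^2=o(n).
$$
Also $\mu^TM\mu\ge cn$, by (3) and Condition 1. Hence, for some fixed $\eta>0$,
$$
\mathbb Ez^TMz=\operatorname{tr}M+\mu^TM\mu\ge(1+3\eta)\nu.
$$
We have $z^TMz\le R_j\le2b+\|z\|^2$ for every $j$. Applying (5) with $H=M$ and $H=I$ therefore gives one event $G$, with $\mathbb P(G^c)\le Ce^{-cn}$, on which
$$
(1+2\eta)\nu\le R_j\le Cn\qquad\text{for all }j.
$$
We claim that on $G$,
$$
\pi_j\le\frac{C}{p\sqrt g}\exp\left\{\frac{U_j^2}{2(1+\eta)}\right\},\qquad
1-\pi_j\le Cp\sqrt g\,e^{-cU_j^2}. \tag{6}
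$$
The second inequality follows from $1-\pi_j\le1/\Omega_j$ and Lemma 1. If $U_j^2\le\eta\nu$, the first follows from $\pi_j\le\Omega_j$ and Lemma 1. If $U_j^2>\eta\nu$, its right side exceeds $1$, because $\log(pg)=o(n)$.

Now integrate (6) using
$$
\mathbb Ee^{tU_j^2}=(1-2tv_j)^{-1/2}\exp\left\{\frac{tm_j^2}{1-2tv_j}\right\},\qquad t<\tfrac12.
$$
For $t=1/(2+2\eta)$ and for $t=-c$, the factor $1-2tv_j$ lies between two positive constants, since $v_j\le1$. This gives both asserted bounds, up to the additive term $\mathbb P(G^c)$. That term is absorbed in the first bound because $p\sqrt g=e^{o(n)}$. It is absorbed in the second, after decreasing $c$, because $m_j^2\le Cn$. ∎

**Theorem 3.2.** *Under Conditions 1–3,*
$$
\mathbb E\sum_{j=1}^p\Pr(Z_j\ne T_j\mid Y)\le\frac{Ce^{C\Delta}}{\sqrt n\,\tau_1}=g^{-1/2+o(1)}\longrightarrow0. \tag{7}
$$
*Consequently $\Pr(Z=T\mid Y)\to1$ in mean and in probability. Moreover, for every $0<\varepsilon<1$,*
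$$
\mathbb P\big[\Pr(Z_j=T_j\mid Y)>\varepsilon\text{ for all }j\big]\ge1-\frac{Ce^{C\Delta}}{(1-\varepsilon)\sqrt n\,\tau_1}\longrightarrow1.
$$

*Proof.* For $j\notin S$, Lemma 2 gives $m_j^2\le C\Delta$. By Theorem 3.1, these indices contribute at most $Ce^{C\Delta}/\sqrt g$ in total.

For $k\in S$, Lemma 2 and Condition 3(b),(c) give $m_k^2/\log(pg)\to\infty$ uniformly in $k$. These indices contribute at most $p\cdot Cp\sqrt g\,(pg)^{-2}\le C/\sqrt g$. Together with Condition 3(b), this proves (7).

The sum inside the expectation in (7) is at least $\Pr(Z\ne T\mid Y)$. On $F_\varepsilon$ it is also at least $1-\varepsilon$. Markov's inequality finishes the proof. ∎

The result can also be stated with the correlation condition of [5] kept as printed.

**Corollary 3.3.** *Let the nonempty set $S$ and the vector $\beta_S^*$ be fixed, and let $\|w_j\|^2\asymp n$ uniformly. Assume (MG2), (MG3), and*
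$$
np\tau^2=O(1),\qquad \liminf_{n\to\infty}\min_{k\in S}|\gamma_k|>0. \tag{8}
$$
*Then $\Pr(Z=T\mid Y)\xrightarrow{P}1$ and $\mathbb P(F_\varepsilon)=O\big(1/(\sqrt n\,\tau_1)\big)$.*

*Proof.* Clearly $\|\mu\|^2=O(n)$. Since $\Sigma_S$ is bounded,
$$
c\le\|\gamma_S\|^2\le\|\Sigma_S\beta_S^*\|^2\le C\beta_S^{*T}\Sigma_S\beta_S^*=C\|\mu\|^2/n.
$$
So Condition 1 holds. Next, $\tau^2\|W\|^2\le Cnp\tau^2=O(1)$, and the rest of Condition 2 follows from (MG2) and (MG3). Conditions 3(a) and 3(c) then follow from (8).

Each denominator in (2) is $O(p)$. Hence $|\rho_{jk}|\le Cp\sqrt n\,\tau^2\le C/\sqrt n$ for $j\notin S$ and $k\in S$. It follows that $\Delta\le C(1+np\tau^2)=O(1)$, and Theorem 3.2 applies. ∎

For bounded $p$, the first requirement in (8) is already part of (MG3). The second holds, for example, when the correlations between distinct active covariates tend to zero.

## 4 Illustrations using Counterexamples

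In all four examples, $\phi=0$, $\sigma_*=1$, $\tau_1=1$, $\tau_0=n^{-2}$ and $q=1/p$. Thus $g=n$, and $\delta_j\to1$ in Lemma 1. The columns are centered and have squared norm $n$. Every positive definite correlation matrix $\Sigma$ of order $p\le n-1$ is realized by such columns.

In each example the nonzero coefficients are fixed, and the eigenvalues of $\Sigma$ lie in $[1/4,2]$. The left side of (2) is zero, except in Example 2, where we check it. Hence **all four examples satisfy (MG1)–(MG4)**, as well as Conditions 1 and 2.

In Examples 1–3 we show that $\min_j\Pr(Z_j=T_j\mid Y)\xrightarrow{P}0$. This implies
$$
\Pr(Z=T\mid Y)\xrightarrow{P}0\qquad\text{and}\qquad\mathbb P(F_\varepsilon)\to1.
$$
Each of these three examples violates exactly one part of Condition 3.

**Example 1 (cancellation; only (c) fails).** Take $p=3$, $\tau^2=1/n$, $\beta^*=(2,-7,0)^T$, $\rho_{12}=1/2$ and $\rho_{13}=\rho_{23}=0$. Then $\Delta=0$, and
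$$
(I+\Sigma_S)^{-1}\beta_S^*=(2,-4)^T,\qquad\gamma_S=(0,-3)^T.
$$
Lemma 2 gives $m_1=0$, so $U_1=O_P(1)$. Also $R_1\ge c\|z\|^2\ge cn$ with probability tending to one. By Lemma 1, $\pi_1=O_P(n^{-1/2})$, although $\beta_1^*=2$.

**Example 2 (indirect correlation; only (b) fails).** Let $d=\lceil1000\log n\rceil$, $p=d+2$, $\tau^2=1/n$ and $\beta^*=(1,0,\dots,0)^T$. Set
$$
\rho_{1l}=\frac1{\sqrt n},\qquad\rho_{2l}=\frac1{2\sqrt d}\qquad(3\le l\le p),
$$
and let all other pairs of columns be orthogonal. With $t=\sqrt{d/n}$, we have $\|\Sigma-I\|=(t^2+1/4)^{1/2}\to1/2$. The denominators in (2) are at least $1$, so its left side is at most $n^{-1/2}=\sqrt n\,\tau^2$. Here $\gamma_1=1/2$ and $\Delta=1+d\asymp\log g$.

We have $W^TMW/n=I-(I+\Sigma)^{-1}$. By the Schur complement formula, the leading $2\times2$ block of $(I+\Sigma)^{-1}$ is the inverse of
$$
\begin{pmatrix}2-t^2/2&-t/4\\-t/4&15/8\end{pmatrix}.
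$$
This matrix has determinant in $(0,4)$, so $|w_2^TM\mu|\ge nt/16$. Identity (9) in the Appendix and $s_2\le n$ give $m_2^2\ge d/256>3.9\log n$.

Thus $U_2^2\ge3\log n$ with probability tending to one. Also $R_2\le2b+\|z\|^2=(2+o_P(1))n$. Lemma 1 gives
$$
\log\Omega_2\ge\left(\tfrac34-\tfrac12-o_P(1)\right)\log n.
$$
Hence $\pi_2\xrightarrow{P}1$, although covariate 2 is inactive and orthogonal to the signal.

**Example 3 (underestimated variance; only (a) fails).** Take $p=n-1$, $\Sigma=I$, $\tau^2=3/n$ and $\beta^*=(1,0,\dots,0)^T$. Then $\Delta=0$, $\gamma_1=1/4$ and $p\tau^2\to3$.

The variables $U_j=w_j^Tz/\sqrt n$, $j\ge2$, are independent standard normals. If $J\ge2$ maximizes $U_j^2$ among them, then $U_J^2=(2+o_P(1))\log n$. The matrix $M_j$ fixes $w_j$ and the constant vector, and equals $I/4$ on their orthogonal complement. Therefore
$$
R_J\le2b+\tfrac14\|z\|^2+n\bar z^2+U_J^2=\left(\tfrac12+o_P(1)\right)n.
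$$
Lemma 1 gives $\log\Omega_J\ge(2-\tfrac32-o_P(1))\log n$. So the inactive covariate $J$ has $\pi_J\xrightarrow{P}1$.

Examples 2 and 3 also show that $o$ cannot be weakened to $O$ in Condition 3(a) or 3(b).

Standardizing the response, as in [5], does not affect these three examples. If $\hat s$ is its sample standard deviation, standardizing has the same effect on the odds as adding $2b(\hat s^2-1)-n\bar z^2=O_P(1)$ to every $R_j$.

**Example 4 (the rate).** Take $p=2$, $\Sigma=I$, $\tau^2=1/n$ and $\beta^*=(\theta,0)^T$, with $0<\theta\le1/2$ fixed. Conditions 1–3 hold with $\Delta=0$.

Here $U_2\sim N(0,1)$. By (5), $R_2\le(1+2\theta^2)n$ outside an event of probability at most $Ce^{-cn}$. If this bound holds and $U_2^2\ge(1+3\theta^2)\log n$, then Lemma 1 gives $\Omega_2\ge cn^{c}$, so $F_\varepsilon$ occurs. The Gaussian tail estimate yields
$$
\mathbb P(F_\varepsilon)\ge\frac{c\,n^{-(1+3\theta^2)/2}}{\sqrt{\log n}}-Ce^{-cn}\ge n^{-1/2-2\theta^2}\ge\frac1n.
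$$
This is not $O(\tau_0/\tau_1)$. The same argument works for every $\tau_0$ allowed by (MG3), since $n\tau_0\to0$. Because $\theta$ can be arbitrarily small, the exponent $1/2$ in (7) cannot be increased.

## 5 Discussion

The examples locate two errors in the argument of [5]. Its Lemma 6 asserts that the posterior mean under the slab converges to $\beta_j^*$. In Example 1 that mean is $\sqrt{s_1}\,U_1/(s_1+1)$, which tends to $0$ rather than $2$. Its Lemma 5 asserts that $w_j^TM_jw_k=O(\sqrt n)$ for inactive $j$ and active $k$. In Example 2, $|w_2^TM_2w_1|\ge\sqrt{nd}/16$. We have checked the examples against the hypotheses of [5] only, and make no claim about the theorem of [1].

With standardized columns, (MG4) forces $p=O(n)$, because $np=\operatorname{tr}(WW^T)\le n\|W\|^2$. The printed conditions therefore never reach nearly exponential dimension. Our results do not assume (MG4), and they do reach it. For instance, take one active column with a fixed coefficient, any $e^{o(n)}$ standardized columns orthogonal to it, and $\tau^2=1/(np)$. Condition 2 also permits $n\tau_0^2\asymp1$. For such a spike and bounded $\Delta$, Theorem 3.2 gives exactly the rate $O(\tau_0/\tau_1)$.

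Condition 1 excludes $\beta^*=0$. That case is also consistent if Conditions 2 and 3(a) hold, $\|w_j\|^2\asymp n$, and $\log p=O(\log g)$. Fix a small $\eta>0$. By (5), $\min_jR_j\ge(1-\eta)\nu$ outside an event of probability at most $Ce^{-cn}$. Using $\pi_j\le\Omega_j^{1-3\eta}$, the argument for (6) gives
$$
\pi_j\le C(p\sqrt g)^{-(1-3\eta)}\exp\left\{\frac{(1-3\eta)U_j^2}{2(1-2\eta)}\right\}
$$
outside that event. Since $m_j=0$, we obtain $\sum_j\mathbb E\pi_j\le Cp^{3\eta}g^{-(1-3\eta)/2}$. This tends to zero when $\eta$ is small enough.

Like the theorem they correct, our results concern covariate selection given $\phi$. We do not address the separate statements on lag selection, Theorems 3.3 and 3.4 of [5].

## Appendix: Proof of Technical Results

**Proof of Lemma 1.** Given $Z_j=i$ and $\sigma^2$, the prior predictive law of $z$ is $N(0,\sigma^2K_i)$, where $K_i=M_j^{-1}+\tau_i^2w_jw_j^T$. Integrating out $\sigma^2$ gives a marginal likelihood proportional to
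$$
(\det K_i)^{-1/2}Q_i^{-\nu/2},\qquad Q_i=2b+z^TK_i^{-1}z.
$$
Put $h_i=(1+\tau_i^2s_j)^{-1}$. The rank-one update formulas give
$$
\det K_i=\frac{\det(M_j^{-1})}{h_i},\qquad Q_i=R_j-(1-h_i)U_j^2.
$$
Therefore
$$
\Omega_j=\frac q{1-q}\sqrt{\frac{h_1}{h_0}}\left(\frac{Q_0}{Q_1}\right)^{\nu/2}.
$$
By (3) and Condition 2, $h_0\asymp1$ and $h_1\asymp1/g$. So the prefactor is of order $1/(p\sqrt g)$, and $\delta_j=h_0-h_1$ has the stated properties.

The Cauchy–Schwarz inequality gives $U_j^2\le z^TM_jz$. Hence $0<R_j-U_j^2\le Q_1\le Q_0\le R_j$. Since $Q_0-Q_1=\delta_jU_j^2$,
$$
\frac{\delta_jU_j^2}{R_j}\le\frac{Q_0-Q_1}{Q_0}\le\log\frac{Q_0}{Q_1}\le\frac{Q_0-Q_1}{Q_1}\le\frac{U_j^2}{R_j-U_j^2}.
$$
Substituting into the formula for $\Omega_j$ proves the lemma. ∎

**Proof of Lemma 2.** From $M^{-1}=M_j^{-1}+\tau^2w_jw_j^T$ we get $M_jw_j=(1+\tau^2s_j)Mw_j$. Thus
$$
m_j=\frac{1+\tau^2s_j}{\sqrt{s_j}}\;w_j^TM\mu. \tag{9}
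$$
The factor in front is of order $n^{-1/2}$, since $s_j\asymp n$ and $\tau^2s_j\le\tau^2\|W\|^2\le C$. It therefore suffices to show that
$$
|w_j^TM\mu-n\gamma_j|\le C\sqrt{n\Delta}. \tag{10}
$$

Put $\alpha=(I+n\tau^2\Sigma_S)^{-1}\beta_S^*$, $r=W_S\alpha$ and $V=W_{S^c}$. Since $\|\alpha\|\le\|\beta^*\|\le C$,
$$
w_k^Tr=n\gamma_k\quad(k\in S),\qquad |w_j^Tr|\le Cn\rho_j\le C\sqrt{n\Delta}\quad(j\notin S). \tag{11}
$$
By construction, $(I+\tau^2W_SW_S^T)r=\mu$. Hence $M^{-1}r=\mu+\tau^2VV^Tr$, that is,
$$
r-M\mu=\tau^2MVV^Tr.
$$
Using $\|M\|\le1$, $\tau\|V\|\le C$ and (11), we obtain
$$
\|r-M\mu\|^2\le C\tau^2\|V^Tr\|^2\le Cn^2\tau^2\sum_{j\notin S}\rho_j^2\le C\Delta.
$$
Together with (11) and $\|w_j\|\le C\sqrt n$, this proves (10). ∎
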